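# Audit-UCB: Learning a Seasonal World with Unknown Frequencies at the Static Kernel Bandit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel bandits whose rewards are seasonal but whose seasons are unknown. The reward may be any mixture of oscillations and trends that obeys a linear recurrence of order $s$. Neither $s$ nor the frequencies are given, and no frequency separation or minimum amplitude is assumed. We propose Audit-UCB and prove that its regret against the best action of each round is $\tilde O(s\sqrt{T\gamma_T})$, where $\gamma_T$ is the information gain of the *static* action kernel. This holds for every stationary kernel with a radially non-increasing spectral density, in both the RKHS and the Gaussian process model. For $K$ independent arms the bound is $\tilde O(s\sqrt{KT})$. We prove that, for $s\le (T/K)^{1/3}$, no policy that is near-optimal in a static world improves on it by more than logarithmic factors.

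## 1 Introduction

Bandit algorithms are often deployed where rewards move quickly but regularly. Demand for rides follows the day and the week. Coastal traffic also follows the tides, whose period fits neither. Such rewards have total variation linear in the horizon, so forgetting old data does not help. The learner has to use the seasonal law.

Cai, Cen, Leng and Song (2021) showed how to do this in a Gaussian process (GP) bandit when the law is a known integer period $\tau$. They listed a misspecified period and contextual information among the problems left open. An unknown law is a serious obstacle. A frequency error of order $1/T$ already ruins predictions over the horizon, so a grid of candidate laws has size $T^{\Theta(s)}$. Nor can one simply estimate the frequencies at a fixed action, because a weak oscillation that decides the best action may be visible only in a small, unknown part of the action space.

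In this work we ask whether an unknown seasonal world can be learned as fast as a static one. We show that it can, up to a factor linear in the number of its modes. Our method acts on the median of the upper confidence bounds (UCBs) of all candidate laws. It then audits this median at deliberately *unequal*, randomly assigned rates across the action space.

We make three contributions.

1. One policy, knowing neither the frequencies nor the order $s$, has regret $\tilde O(s\sqrt{T\gamma_T})$ (Theorems 1 and 2). For Matérn kernels this is the optimal static exponent $(\nu+d)/(2\nu+d)$, for every smoothness $\nu$ and dimension $d$. For the periodic kernel used by Cai et al., it gives $\tilde O(\sqrt{T\gamma_T})$ uniformly over all unknown real periods.
2. The linear factor $s$ is unavoidable for independent arms when the order is unknown (Theorem 3).
3. The same method selects among $M$ shared representations of a context at a cost of $\log M$, while keeping the rate $\sqrt{T\gamma_T}$.

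## 2 Framework

### 2.1 Problem Statement

The horizon $T\ge3$, the action set $\mathcal A$ and a kernel $k$ with $k(a,a)\le1$ are known. Write $\|\cdot\|_k$ for the norm of its reproducing kernel Hilbert space (RKHS). In round $t$ the learner plays $a_t$ and sees $y_t=f(a_t,t)+\xi_t$, with independent $\xi_t\sim N(0,1)$. The regret is
$$R_T=\sum_{t=1}^T\Big\{\max_{a\in\mathcal A}f(a,t)-f(a_t,t)\Big\}.$$

We take $\mathcal A$ finite. Our RKHS bounds do not depend on $|\mathcal A|$. They therefore also hold for a compact $\mathcal A$ with continuous $k$, since the RKHS unit ball is equicontinuous and a finite subset loses at most $1/T$ per round.

The letters $C$ and $c$ denote positive absolute constants, and $C_d$ may depend on $d$. The notation $\tilde O$ hides logarithmic factors, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

### 2.2 Seasonal Model

We say that $f$ has *order* $s$ if there are real numbers $\theta_1,\dots,\theta_s$ such that
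$$f(a,t)=\sum_{j=1}^s\theta_jf(a,t-j)\qquad\text{for all }a\in\mathcal A,\ s<t\le T.\tag{1}$$
We treat three models.

**Model 1 (RKHS).** The reward has order $s$, and $\|f(\cdot,t)\|_k\le1$ for all $t\le T$. Both $s$ and $\theta$ are unknown.

**Model 2 (GP).** The reward is a centered GP with covariance $k(a,a')\int e^{i\omega(t-t')}\mu(d\omega)$. Here $\mu$ is a symmetric probability measure on the circle, and some symmetric set of at most $s$ frequencies has mass at least $1-1/T$. Both $s$ and $\mu$ are unknown.

**Model 3 (contexts).** Contexts $x_1,\dots,x_T$ are fixed in advance, and $x_t$ is shown at the start of round $t$. The reward is $f(a,t)=\sum_{j\le n}g_j(a)\phi^*_j(x_t)$, with $\|g_j\|_k\le1$ and $\|f(\cdot,t)\|_k\le1$. The map $\phi^*$ is an unknown member of a known set of $M$ maps into $[-1,1]^n$. We put $s=n+\lceil\log M\rceil$.

**Remark 1.** A reward with integer period $\tau$ has order $\tau$. A sum of $m$ sinusoids with arbitrary real frequencies and a polynomial trend of degree $n$ has order $2m+n+1$. The amplitudes, phases and trend coefficients may all depend on the action. By the Cayley–Hamilton theorem, (1) also covers every linear readout of an $s$-dimensional deterministic linear dynamical system.

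### 2.3 Related Works

For static rewards, $\tilde O(\sqrt{T\gamma_T})$ regret is due to Srinivas et al. (2010) in the GP model and to Valko et al. (2013) in the RKHS model. In the latter it is optimal up to logarithms for the standard kernels (Scarlett et al., 2017; see also Ma and Scarlett, 2026). Krause and Ong (2011), Cai et al. (2021) and Bardou and Thiran (2025) treat contextual, periodic and almost periodic rewards, in each case with a known kernel. In particular, Bardou and Thiran obtain a rate free of $\tau$ when $\tau$ is known.

Chen et al. (2020) consider $K$ arms with unknown integer periods $T_1,\dots,T_K$. They obtain $\tilde O((T\sum_jT_j)^{1/2})$ through a first stage that must identify the periods. Jayraj et al. (2026) also study unknown oscillators under bandit feedback, and Ostrovskii (2024) studies offline estimation under (1). We never need to identify a frequency.

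Two general tools apply to our problem, and each loses a power of $T$ for Matérn kernels.

- Selecting among $M$ priors or algorithms costs a power of $M$ (Agarwal et al., 2017; Ziomek et al., 2025). The bound $\tilde O(\sqrt{MT\gamma_T})$ of the latter is vacuous for a frequency grid, where $M\ge T$.
- Reduction to regression (Foster and Rakhlin, 2020) costs only $\log M$, but multiplies the number of arms by the number of parameters. It gives $\tilde O(K\sqrt{sT})$. The kernel analogue $\gamma_T\sqrt{sT}$ is not even sublinear for Matérn kernels with $\nu\le d/2$.

Tirinzoni et al. (2022) give hardness results for learning general representations. To our knowledge, the static rate was not previously known for Matérn kernels with unknown real frequencies.

We borrow several techniques. These are weighted majority (Littlestone and Warmuth, 1994), defensive forecasting (Vovk et al., 2005), local models on a partition (Janz et al., 2020; Liu et al., 2021), and inverse gap weighting on a reweighted barycentric spanner (Zhu et al., 2022). The audit adapts precision sampling (Andoni et al., 2011) and sketch switching (Ben-Eliezer et al., 2020) from streaming algorithms. The lower bound has the Pareto form of Lattimore (2015) and Marinov and Zimmert (2021).

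## 3 Method

The method has two parts. We first build a UCB for every candidate law, and then combine and audit these UCBs.

### 3.1 Reward Learning Algorithm

**Cells.** We use the kernel only through the following property.

**Definition 1.** The kernel is *$(p,D)$-local* if there are a partition of $\mathcal A$ into $K\le D$ nonempty cells $\mathcal A_b$, a map $\psi:\mathcal A\to[-1,1]^p$, and RKHS elements $\rho_{b,j}$ of norm at most one, such that
$$\Big\|k(a,\cdot)-\sum_{j=1}^p\psi_j(a)\rho_{b,j}\Big\|_k\le\sqrt{D/T}\qquad\text{for all }b\text{ and }a\in\mathcal A_b .$$

Set $\varepsilon=3\sqrt{D/T}$, so that $K\le\varepsilon^2T$ and $\varepsilon T\ge2$. We assume $\varepsilon\le1$ and $p,s\le T$, since otherwise Theorem 1 holds for every policy. Let $B=4\sqrt{\log T}$ in Models 1 and 3, and $B=4\sqrt{\log(T|\mathcal A|)}$ in Model 2. The algorithm uses the normalized rewards $Y_t=\operatorname{clip}(y_t/2B)$.

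**Candidate laws.** All recurrences can be represented in a finite dictionary.

**Lemma 1.** For each $r\le T$ there is a set $\Phi_r$ of maps $\phi:\{1,\dots,T\}\to[-1,1]^r$, with $\log|\Phi_r|\le Cr\log T$, that has the following property. For every real recurrence of order $r$ there is one $\phi\in\Phi_r$ such that each solution with values in $[-1,1]$ is uniformly within $T^{-2}$ of $w^\top\phi$ for some $w\in[-1,1]^r$. Moreover, appending a zero coordinate maps $\Phi_r$ into $\Phi_{r+1}$.

In Model 3 we instead let $\Phi_r$ contain the zero map and, if $r\ge s$, the $M$ maps $t\mapsto\phi(x_t)$ padded with zeros. The algorithm first reads $\phi(t)$ in round $t$.

**Forecasters.** Let $\mathcal G_r$ consist of the functions $g(a,t)=\operatorname{clip}\{\psi(a)^\top\Theta\phi(t)\}$, indexed by $\phi\in\Phi_r$ and by matrices $\Theta\in[-1,1]^{p\times r}$ with entries in $T^{-3}\mathbb Z$. Put $h=c_1p\log T$, where the absolute constant $c_1\ge10$ is large enough that
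$$32\{\log(T|\mathcal G_r|)+3\log T\}\le rh\qquad\text{for all }r\le T.$$

A *forecaster* starts with weight $w(g)=1/(T|\mathcal G_r|)$ on each $g\in\mathcal G_r$, for all $r\le T$. Let $\operatorname{sh}(x)=\operatorname{sign}(x)(|x|-2\varepsilon)_+$. The forecast at $(a,t)$ is the smallest $z\in[-1,1]$ with
$$\sum_gw(g)\operatorname{sh}\{g(a,t)-z\}=0.\tag{2}$$
It exists by the intermediate value theorem. To *train* the forecaster on $(a,t,Y)$ is to multiply each $w(g)$ by $1+\operatorname{sh}\{g(a,t)-z\}(Y-z)/16$.

Every cell has two forecasters, a *main* one and an *audit* one. They are trained on disjoint rounds and are never restarted.

**Confidence bounds.** Let $I_{b,t}$ be the set of main rounds $i<t$ played in cell $b$, and let $z_i$ be the main forecast at $(a_i,i)$. For $\phi\in\Phi_r$ and $a\in\mathcal A_b$ define
$$\mathcal C^\phi_{b,t}=\Big\{\Theta\in[-1,1]^{p\times r}:\sum_{i\in I_{b,t}}\{\psi(a_i)^\top\Theta\phi(i)-z_i\}^2\le2rh+50\varepsilon^2|I_{b,t}|\Big\},$$
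$$U_t^\phi(a)=\operatorname{clip}\Big\{\varepsilon+\max_{\Theta\in\mathcal C^\phi_{b,t}}\psi(a)^\top\Theta\phi(t)\Big\}.$$
If the set is empty, put $U_t^\phi(a)=-1$.

### 3.2 Action Selection Strategy

The algorithm maintains a guess $r$ of the order, a tolerance $\delta=rh\varepsilon$, and weights $W$ on a set $\mathcal M\subseteq\Phi_r$. Its default action $\bar a_t$ maximizes the weighted median of the UCBs, and $u_t$ denotes the maximal value. Ties, including ties between medians, are broken by a fixed rule.

An audit of cell $b$ looks for an action that beats $u_t$. Let $z(a)$ be the current audit forecast in that cell, and set
$$v(a)=(z(a)-u_t-\delta)_+,\qquad G(a)=\delta+(u_t-z(a))_+ .$$
Among the vectors $\chi(a)=(\psi(a),z(a))/\sqrt{G(a)}$, $a\in\mathcal A_b$, choose a basis $\chi(a^1),\dots,\chi(a^n)$ of their span with maximal volume. Then $n\le p+1$. By Cramer's rule, every $\chi(a)$ has coefficients in $[-1,1]$ in this basis. Let $a^0$ maximize $z$ on the cell, and define
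$$q_{t,b}(a)=\frac1{p+2}\sum_{j=0}^n\frac{\delta}{G(a^j)}\mathbf 1\{a=a^j\}.\tag{3}$$
These numbers sum to at most one. The absolute constant $c_2$ below is fixed in Section A.3.

**Algorithm 1 (Audit-UCB).** Start with $r=1$ and stop after round $T$.

1. *New stage.* Set $\delta=rh\varepsilon$, $\mathcal M=\Phi_r$ and $W(\phi)=1/|\Phi_r|$.
2. *New epoch.* Set $W_0=W(\mathcal M)$ and all counters $Z(\phi,b)=0$. Draw a fresh uniformly random ranking $\pi$ of the cells by $1,\dots,K$.
3. *Next round $t$.* Compute $\bar a_t$ and $u_t$ from the $W$-weighted medians of $\{U_t^\phi(a):\phi\in\mathcal M\}$. Toss a fair coin.
4. *On heads (main round).* Play $\bar a_t$. Multiply each $W(\phi)$ by $\exp\{-(U^\phi_t(\bar a_t)-z_t)_+/(\varepsilon T)\}$. Train the main forecaster of the cell played.
5. *On tails (audit round).* Draw a cell $b$ with probability proportional to $1/\pi(b)$.
   - With probability $q_{t,b}(a)$, *probe* $a$: play it, add $v(a)$ to $Z(\phi,b)$ for every $\phi$ with $U_t^\phi(a)\le u_t$, and train the audit forecaster of cell $b$.
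   - With the remaining probability, play $\bar a_t$ and discard the reward.
6. Let $\mathcal M^\circ=\{\phi\in\mathcal M:Z(\phi,b)\le1/\varepsilon\text{ for all }b\}$. If $W(\mathcal M^\circ)\ge\frac34W_0$, go to line 3.
7. Set $\mathcal M=\mathcal M^\circ$. If $W(\mathcal M)\ge e^{-c_2rh}$, go to line 2. Otherwise set $r=\min(2r,T)$ and go to line 1.

Candidates that fail an audit stay in the median until the epoch ends. This keeps the thresholds $u_t$ independent of the ranking that is used to test them.

## 4 Regret Analysis

We first bound the regret in terms of $D$, then bound $D$ by the information gain, and finally give a lower bound. All proofs are in the supplement.

### 4.1 Preliminary Definitions

Call a kernel on $[0,1]^d$ *radially monotone* if
$$k(a,a')=\int_{\mathbb R^d}e^{2\pi i\langle\omega,a-a'\rangle}S(\omega)\,d\omega$$
for a probability density $S$ that is a non-increasing function of $|\omega|$. Examples are the squared exponential, Matérn and rational quadratic kernels. Define the static information gain and its spectral counterpart by
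$$\gamma_T=\max_{a_1,\dots,a_T\in[0,1]^d}\tfrac12\log\det\big(I+[k(a_i,a_j)]_{i,j}\big),\qquad J_T=\int\min\{1,TS(\omega)\}\,d\omega .$$

### 4.2 Regret Bound of Audit-UCB

**Theorem 1.** Let $k$ be $(p,D)$-local. In each of Models 1, 2 and 3, Audit-UCB satisfies
$$\mathbb E R_T\le C\,Bp^3\,s\sqrt{DT}\,\log^5T .$$

**Remark 2.** Here is why the audit rates are unequal. An audit of one cell needs to meet a missed gain of about $s/\delta$ before it reacts. If all cells were audited at rate $1/K$, a total missed gain of $K^2s/\delta$, spread evenly, would go unnoticed. This leads to regret $K\sqrt T$. With rates proportional to $1/\pi(b)$, a total of $\tilde O(Ks/\delta)$ is noticed *however it is spread*. One cell is then enough to discredit a candidate law in all cells.

### 4.3 Characterize $D$ in Audit-UCB

**Theorem 2.** Every radially monotone kernel is $(p,D)$-local on every $\mathcal A\subseteq[0,1]^d$, with
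$$p\le C_d\log^dT,\qquad D\le C_d(1+J_T)\le C'_d\,\gamma_T .$$

The identity kernel on $K$ independent arms is $(1,K)$-local. The linear kernel on the unit ball of $\mathbb R^d$ is $(d,1)$-local.

**Corollary 1.** Fix $d$. For every radially monotone kernel, Audit-UCB has $\mathbb ER_T=\tilde O(s\sqrt{T\gamma_T})$. For particular kernels with fixed parameters, its regret is:

1. $\tilde O(s\sqrt T)$ for the linear and squared exponential kernels;
2. $\tilde O(s\,T^{(\nu+d)/(2\nu+d)})$ for the Matérn kernel with any $\nu>0$;
3. $\tilde O(s\sqrt{KT})$ for $K$ independent arms.

**Corollary 2.** Let $k$ be radially monotone, and let $f$ be a centered GP with covariance
$$k(a,a')\exp\{-2l^{-2}\sin^2(\pi(t-t')/\tau)\}.$$
Without knowing $l$ or the real period $\tau>0$, Audit-UCB has $\mathbb ER_T=\tilde O((1+l^{-2})\sqrt{T\gamma_T})$, uniformly in $\tau$.

**Remark 3.** Static rewards have order one. Hence in Model 1 the Matérn exponent in Corollary 1 cannot be improved (Scarlett et al., 2017), even by a learner that is told the frequencies.

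### 4.4 Lower Bound

**Theorem 3.** Consider Model 1 with $K\ge2$ independent arms and with $T$ larger than an absolute constant. Let $s\ge3$ and
$$s^{3/2}K\le R\le\sqrt{sKT}/\log T .$$
If a policy has expected regret at most $R$ on every static instance, then on some instance of order $s$,
$$\mathbb ER_T\ge c\,\frac{sKT}{R\log T}.$$

**Remark 4.** Take $R$ equal to $\sqrt{KT}$ times a power of $\log T$. Theorem 3 then gives $\tilde\Omega(s\sqrt{KT})$ for $s\le(T/K)^{1/3}$, except for polylogarithmic $s$, where the static lower bound gives the same conclusion. So among policies that are near-optimal in a static world, Audit-UCB is optimal in $s$, $K$ and $T$ simultaneously in this range, up to logarithms.

## 5 Discussion

We have shown that unknown seasonality of bounded order leaves the static kernel bandit rate unchanged up to logarithms. For independent arms we have also determined the price of an unknown order.

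Several questions remain. First, our result is statistical. The algorithm enumerates exponentially large dictionaries, its logarithmic factors are large, and we report no experiments. Second, Theorem 3 does not exclude a better dependence on $s$ when $s$ is known, or for Matérn kernels on a continuum. Third, the audit uses locality, and we do not know whether the rate $\sqrt{T\gamma_T}$ is attainable for every kernel.

# Supplementary Material

## A Proof of Theorem 1

We reduce the three models to one approximation property, prove three auxiliary lemmas, and then bound the regret.

### A.1 Reduction to a Finite Dictionary

We use Warren's theorem in the form given by Goldberg and Jerrum (1995): $N\ge r$ polynomials of degree at most $m\ge1$ in $r$ real variables realize at most $(8emN/r)^r$ sign vectors in $\{-,0,+\}^N$.

**Proof of Lemma 1.** For recurrence coefficients $\theta\in\mathbb R^r$, let $P(\theta)$ be the $T\times r$ matrix whose columns solve the recurrence and whose first $r$ rows form the identity. Its entries are polynomials in $\theta$ of degree at most $T$.

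Choose a set $I$ of $r$ rows that maximizes $|\det P_I|$, and let $Q=PP_I^{-1}$. By Cramer's rule, $Q_{tj}=N_{tj}/\det P_I$, where $N_{tj}$ is the determinant of $P_I$ with its $j$th row replaced by row $t$ of $P$. Thus $|Q_{tj}|\le1$. Every solution $x$ satisfies $x=Qx_I$. Let $\phi(t)$ be row $t$ of $Q$ rounded down to $T^{-3}\mathbb Z$, and take $w=x_I$. The error is at most $rT^{-3}\le T^{-2}$.

Given $I$, the map $\phi$ is determined by the signs of $\det P_I$ and of $N_{tj}-iT^{-3}\det P_I$, for integers $|i|\le T^3$. These are at most $4T^5$ polynomials of degree at most $T^2$. Hence at most $T^r(32eT^7)^r$ maps arise. Adding the padded maps of lower orders multiplies this bound by at most $T$. ∎

Let $\bar f(a,t)$ be the mean of the normalized reward of action $a$ in round $t$, given $f$.

**Lemma 2.** In Models 1 and 3, and with probability at least $1-T^{-2}$ in Model 2, we have $|2B\bar f-f|\le T^{-2}$ and there are $\phi^*\in\Phi_s$ and $\Theta_b^*\in[-1,1]^{p\times s}$ with
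$$|\bar f(a,t)-\psi(a)^\top\Theta_b^*\phi^*(t)|\le\varepsilon\qquad\text{for all }b,\ a\in\mathcal A_b,\ t\le T.\tag{4}$$

**Proof.** We first find sequences $F_{b,j}$ such that, for $a\in\mathcal A_b$,
$$|f|\le B,\qquad|F_{b,j}|\le B,\qquad\Big|f(a,t)-\sum_j\psi_j(a)F_{b,j}(t)\Big|\le2B\sqrt{D/T}.\tag{5}$$

In Models 1 and 3 take $F_{b,j}(t)=\langle f(\cdot,t),\rho_{b,j}\rangle_k$. Then (5) follows from Definition 1 and the Cauchy–Schwarz inequality. In Model 1 these sequences all obey (1). In Model 3 they are exact combinations of the coordinates of $\phi^*$, with coefficients in $[-1,1]$.

In Model 2 write $f=f_1+f_2$, where the independent summands correspond to the distinguished frequencies and to the rest of $\mu$. Extend $f_1$ to a centered Gaussian family $f_1(\rho,t)$ indexed by RKHS elements, with $\langle\rho,\rho'\rangle_k$ in place of $k(a,a')$. Take $F_{b,j}(t)=f_1(\rho_{b,j},t)$.

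Consider the real polynomial whose roots are $e^{i\omega}$ for the distinguished frequencies $\omega$. Applied as a filter to any $F_{b,j}$, it produces variables of variance zero. So these sequences almost surely obey one recurrence of order $s$. The three kinds of variables in (5) have variances at most $1$, $1$ and $2D/T$, and there are at most $3|\mathcal A|T^2$ of them. A Gaussian union bound gives (5) with probability at least $1-T^{-2}$.

Given (5), clipping changes the unnormalized mean by at most $\mathbb E(|\xi_t|-B)_+\le T^{-2}$. Apply Lemma 1, or the exact representation in Model 3, to the sequences $F_{b,j}/2B$. The total error in (4) is at most $\sqrt{D/T}+(p+1)T^{-2}\le\varepsilon$. ∎

The exceptional event in Model 2 contributes at most $2T(\mathbb E\max f^2)^{1/2}T^{-1}\le CB$ to the expected regret. From now on we fix $f$ satisfying Lemma 2. It suffices to show that the expected regret for $\bar f$ is at most $Cp^3s\varepsilon T\log^5T$.

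### A.2 Results on Forecasts, Probes and Ranks

For a forecast $z$ at $(a,t)$, call $e=(|z-\bar f(a,t)|-4\varepsilon)_+$ its *error*.

**Lemma 3.** With probability at least $1-1/T$, each of the $2K$ forecasters satisfies $\sum e^2\le sh$, where the sum is over its training rounds.

**Proof.** Fix a forecaster. By (2), training preserves its total weight, which is one. Rounding $\Theta^*_b$ gives $g^*\in\mathcal G_s$ within $\varepsilon+psT^{-3}\le2\varepsilon$ of $\bar f$ on the cell.

In a training round put $\kappa=\operatorname{sh}(g^*-z)$ and $X=\kappa(Y-z)/16$. Then $|X|\le1/4$, $e\le|\kappa|$ and $\kappa(\bar f-z)\ge\kappa^2$. Conditionally on everything before the reward is drawn,
$$\mathbb E\frac1{1+X}\le1-\mathbb EX+2\mathbb EX^2\le1-\frac{\kappa^2}{16}+\frac{\kappa^2}{32}\le \exp(-\kappa^2/32).$$
Hence $\exp(\sum\kappa^2/32)/w(g^*)$ is a nonnegative supermartingale with initial value $T|\mathcal G_s|$. Since $w(g^*)\le1$, Markov's inequality gives
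$$\sum e^2\le32\{\log(T|\mathcal G_s|)+3\log T\}\le sh$$
except with probability $T^{-3}$. Finally, $2KT^{-3}\le1/T$. ∎

Call this event $E_1$. On $E_1$, Cauchy–Schwarz and $K\le\varepsilon^2T$ give, for the sum over all main rounds or over all probes,
$$\sum|z-\bar f(a_t,t)|\le4\varepsilon T+\sqrt{TKsh}\le5sh\,\varepsilon T.\tag{6}$$

Define the *missed gain* of cell $b$ in round $t$ by
$$m_{t,b}=\Big(\max_{a\in\mathcal A_b}\bar f(a,t)-u_t-3\delta\Big)_+ .$$

**Lemma 4.** Let $e(a)$ be the error of the audit forecast at $(a,t)$. For every $t$ and $b$,
$$\sum_aq_{t,b}(a)(u_t-z(a))_+\le\delta,\qquad m_{t,b}\le3p^2\sum_aq_{t,b}(a)\Big\{v(a)+\frac{e(a)^2}\delta\Big\}.$$

**Proof.** The first claim is immediate from (3). For the second, let $L(a)=\psi(a)^\top\Theta_b^*\phi^*(t)-z(a)$. The ratio $L(a)/\sqrt{G(a)}$ is a linear function of $\chi(a)$, and $|L|\le e+5\varepsilon$. Therefore
$$|L(a)|\le\sqrt{G(a)}\sum_{j=1}^n\frac{|L(a^j)|}{\sqrt{G(a^j)}}\le G(a)+\frac n4\sum_{j=1}^n\frac{2e(a^j)^2+50\varepsilon^2}{G(a^j)}.$$
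We have $G\ge\delta\ge10p\varepsilon\ge5n\varepsilon$ and $n(p+2)/2\le3p^2$. Thus
$$|L(a)|\le G(a)+\frac\delta2+\frac{3p^2}\delta\sum_{a'}q_{t,b}(a')e(a')^2 .$$
Now $\bar f(a,t)-u_t\le\varepsilon+|L(a)|+z(a)-u_t$, and
$$G(a)+z(a)-u_t=\delta+(z(a)-u_t)_+\le2\delta+v(a^0).$$
If $v(a^0)>0$, then $G(a^0)=\delta$ and so $q_{t,b}(a^0)\ge1/(p+2)\ge1/(3p^2)$. Combining these bounds with $\varepsilon\le\delta/2$ proves the claim. ∎

**Lemma 5.** Let $n_1,\dots,n_K\ge0$ be fixed and let $\pi$ be a uniformly random ranking. Then
$$\Pr\{\pi(b)\ge n_b\text{ for all }b\}\le\exp\Big(1-\frac1K\sum_bn_b\Big).$$

**Proof.** We may assume that all $n_b\le K$. Cell $b$ must avoid the first $k_b=(\lceil n_b\rceil-1)_+\ge n_b-1$ ranks. Reveal the ranks in decreasing order of $k_b$. If all earlier cells have met their constraints, the first $k_b$ ranks are still free. So cell $b$ meets its constraint with conditional probability at most $1-k_b/K\le \exp(-k_b/K)$. Multiply over $b$. ∎

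### A.3 Bounding the Regret

**Step 1 (the true law survives).** Work on $E_1$, and consider a stage with $r\ge s$. Pad $\phi^*$ and $\Theta^*_b$ with zeros. In a main round,
$$\{\psi(a_i)^\top\Theta_b^*\phi^*(i)-z_i\}^2\le2e^2+50\varepsilon^2 .$$
Hence $\Theta_b^*\in\mathcal C^{\phi^*}_{b,t}$, and $U_t^{\phi^*}(a)\ge\bar f(a,t)$ for all $a$.

Suppose a probe adds $v>0$ to $Z(\phi^*,b)$. Then $\bar f(a_t,t)\le u_t$, so $e\ge v+\delta-4\varepsilon\ge v+\delta/2$, which implies $v\le e^2/\delta$. Consequently $Z(\phi^*,b)\le sh/\delta\le1/\varepsilon$, and $\phi^*$ is never removed.

Next we bound its weight. Let $n_b$ be the total number of main rounds in cell $b$. Put $X_i=\psi(a_i)\otimes\phi^*(i)$ and $V_{b,t}=I+\sum_{i\in I_{b,t}}X_iX_i^\top$. Every $\Theta\in\mathcal C^{\phi^*}_{b,t}$, viewed as a vector, satisfies
$$\|\Theta-\Theta_b^*\|^2_{V_{b,t}}\le4pr+4(2rh+50\varepsilon^2n_b).$$
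So in a main round in cell $b$,
$$U_t^{\phi^*}(a_t)-\bar f(a_t,t)\le2\varepsilon+C\sqrt{rh+\varepsilon^2n_b}\,\min\{1,\|X_t\|_{V_{b,t}^{-1}}\}.$$

By the elliptical potential lemma (Abbasi-Yadkori et al., 2011), the squares of these minima sum over the cell to at most $2\log\det V_{b,T+1}$. This is at most $2pr\log(1+T)\le rh$, because $X_i\in[-1,1]^{pr}$. By Cauchy–Schwarz and (6), summing over the main rounds of the stage,
$$\sum_t(U_t^{\phi^*}(a_t)-z_t)_+\le2\varepsilon T+C\sum_b\big(rh\sqrt{n_b}+\varepsilon n_b\sqrt{rh}\big)+5sh\,\varepsilon T\le C'rh\,\varepsilon T .$$

Set $c_2=C'+1$. Since $\log|\Phi_r|\le rh$, we have $W(\phi^*)\ge e^{-c_2rh}$ throughout, and the stage never ends. On $E_1$, therefore, $r\le2s$ always, there are at most $C\log T$ stages, and their values of $r$ sum to at most $4s$.

**Step 2 (main rounds).** Steps 2 to 4 apply to all stages, including those with $r<s$. Each completed epoch multiplies the total weight by less than $3/4$, and each epoch starts with weight at least $e^{-c_2rh}$. A stage thus has at most $Crh$ epochs.

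In a main round, at least half of the weight has $U_t^\phi(\bar a_t)\ge u_t$. Put $x=(u_t-z_t)_+/(\varepsilon T)\le1$. The total weight is multiplied by at most $(1+e^{-x})/2\le e^{-x/4}$. Before the last round of an epoch it is still at least $\frac34W_0$. So within an epoch,
$$\sum_{\text{main}}(u_t-z_t)_+\le4\log(4/3)\,\varepsilon T+2\le3\varepsilon T .$$
Summing over epochs and using (6), on $E_1$ we obtain
$$\sum_{\text{main}}\{u_t-\bar f(\bar a_t,t)\}_+\le Csh\,\varepsilon T.\tag{7}$$

**Step 3 (missed gain in one cell).** Fix an epoch and a cell $b$. At the start of each round of the epoch, $W(\mathcal M^\circ)\ge\frac34W_0$. For any action $a$, the candidates with $U_t^\phi(a)>u_t$ have weight at most $W(\mathcal M)/2\le W_0/2$. Each probe in $b$ therefore adds $v(a_t)$ to the counters of a subset of $\mathcal M^\circ$ with current weight at least $W_0/4$. Weights only decrease, so this subset also had weight at least $W_0/4$ when the epoch began.

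A counter receives at most $1/\varepsilon+2$ in total from the rounds that its candidate starts in $\mathcal M^\circ$. Averaging over candidates with their weights at the start of the epoch gives
$$\sum_{\text{probes in }b}v(a_t)\le4(1/\varepsilon+2)\le12/\varepsilon .$$

Let $\zeta_{t,b}=v(a_t)+e(a_t)^2/\delta$ if round $t$ is a probe in $b$, and $\zeta_{t,b}=0$ otherwise. On $E_1$, using $r\le2s$,
$$\sum_{t\in\text{epoch}}\zeta_{t,b}\le\frac{12}\varepsilon+\frac{sh}\delta\le\frac{25s}{r\varepsilon}.\tag{8}$$

Write $\mathbb E_t$ for expectation given everything before the coin of round $t$, including the current ranking. Since $\sum_{j\le K}1/j\le2\log T$, Lemma 4 gives
$$\mathbb E_t\zeta_{t,b}\ge\frac{m_{t,b}}{12p^2\,\pi(b)\log T}.\tag{9}$$

The variable $X=\varepsilon\zeta_{t,b}/3$ lies in $[0,1]$, so $\mathbb E_t\exp(\frac12\mathbb E_tX-X)\le1$. Apply Markov's inequality and a union bound over all cells and all deterministic intervals of rounds. On an event $E_2$ of probability at least $1-1/T$, every such cell and interval satisfies
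$$\sum\mathbb E_t\zeta_{t,b}\le2\sum\zeta_{t,b}+24\varepsilon^{-1}\log T .$$
With (8) and (9), this shows that on $E_1\cap E_2$ every epoch satisfies
$$\sum_{t\in\text{epoch}}m_{t,b}\le\pi(b)\,\Gamma_r\quad\text{for all }b,\qquad\text{where }\Gamma_r=\frac{c_3p^2s\log^2T}{r\varepsilon}\tag{10}$$
and $c_3$ is an absolute constant.

**Step 4 (missed gain in all cells).** We show that, on $E_1\cap E_2$ and outside a further event of probability at most $1/T$, every epoch satisfies
$$\sum_{t\in\text{epoch}}\sum_bm_{t,b}\le K\Gamma_r(1+2\log T).\tag{11}$$

Fix a round $t_0$. Condition on the history before $t_0$, on all the noises $\xi_1,\dots,\xi_T$, and on all the fair coins. This determines whether an epoch begins at $t_0$, and its value of $r$. Suppose one does. Its ranking $\pi$ is still uniformly distributed.

Consider an auxiliary run from $t_0$ to $T$ that executes the main rounds, does nothing in audit rounds, and never ends the epoch. It defines thresholds $\tilde u_t$ and missed gains $\tilde m_{t,b}$ for all $t\ge t_0$. Under our conditioning these numbers are deterministic.

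While the real epoch lasts, $u_t=\tilde u_t$ and $m_{t,b}=\tilde m_{t,b}$. Indeed, audit rounds change only the audit forecasters and the counters, and neither affects a median, a confidence set or a weight within the epoch.

Let $t_1$ be the first time at which $\sum_{t=t_0}^{t_1}\sum_b\tilde m_{t,b}$ exceeds the right side of (11). If there is no such time, (11) holds. Otherwise put $N_b=\Gamma_r^{-1}\sum_{t=t_0}^{t_1}\tilde m_{t,b}$. If the real epoch violates (11), it contains $t_1$, and then (10) forces $\pi(b)\ge N_b$ for every $b$. The $N_b$ are deterministic and their sum exceeds $K(1+2\log T)$. By Lemma 5, the ranking meets all these constraints with probability at most $T^{-2}$. A union bound over $t_0$ proves the claim.

**Step 5 (cumulative regret).** The three events above hold together with probability at least $1-3/T$. Each term of the sums bounded below is at most $2$, so the failure event contributes only a constant. Split the regret as
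$$\sum_t\{\max_a\bar f(a,t)-u_t\}+\sum_t\{u_t-\bar f(a_t,t)\}.$$

A term of the first sum is at most $3\delta+\sum_bm_{t,b}$, and $\delta\le2sh\varepsilon$. By (11), the count of epochs, and $K/\varepsilon\le\varepsilon T$, the first sum is at most
$$6sh\,\varepsilon T+\sum_{\text{stages}}Crh\cdot K\Gamma_r\log T\le Cp^2sh\,\varepsilon T\log^4T .$$

The second sum has three kinds of rounds.

- Main rounds are bounded by (7).
- Audit rounds without a probe play $\bar a_t$. The fair coin is tossed after $\bar a_t$ and $u_t$ are determined. So $\sum\{u_t-\bar f(\bar a_t,t)\}_+$ has the same expectation over audit rounds as over main rounds.
- In a probe, $u_t-\bar f\le(u_t-z)_++|z-\bar f|$. By Lemma 4, the first term contributes at most $\min(\delta,2)$ per round in conditional expectation. The second is bounded by (6).

The second sum therefore has expectation at most $Csh\,\varepsilon T$. Since $h=c_1p\log T$, the expected regret for $\bar f$ is at most $Cp^3s\varepsilon T\log^5T$. Multiplying by $2B$ and substituting $\varepsilon T=3\sqrt{DT}$ proves Theorem 1. ∎

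## B Proof on Bounding $D$ in Audit-UCB

### B.1 Proof of Theorem 2

**Step 1 (local expansion).** Let $\Omega=\sup\{|\omega|:S(\omega)\ge1/T\}$, with $\Omega=0$ if this set is empty. Monotonicity gives
$$J_T=\operatorname{vol}\{|\omega|\le\Omega\}+T\int_{|\omega|>\Omega}S .$$

Regard the complex space $L^2(S\,d\omega)$ as a real Hilbert space. The RKHS is isometric to the closed real span of the functions $e_a(\omega)=e^{2\pi i\langle\omega,a\rangle}$, with $k(a,\cdot)$ corresponding to $e_a$.

Divide $[0,1]^d$ into cubes of side $1/n$, where $n=1+\lfloor2\pi\sqrt d\,\Omega\rfloor$. There are at most $C_d(1+J_T)$ of them. In cube $b$ write $a=a_b+x/n$ with $x\in[0,1]^d$. Put $m=\lceil\log_2T\rceil+1$. For multi-indices $|\alpha|<m$ define
$$\psi_\alpha(a)=x^\alpha,\qquad\rho_{b,\alpha}(\omega)=\mathbf 1\{|\omega|\le\Omega\}\,e_{a_b}(\omega)\frac{(2\pi i\omega/n)^\alpha}{\alpha!}.$$
There are at most $m^d$ such indices, and $|\rho_{b,\alpha}|\le1$.

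For $|\omega|\le\Omega$ we have $|2\pi\langle\omega,x\rangle/n|\le1$, so the Taylor remainder of the exponential is at most $1/m!\le1/T$. Hence
$$\Big\|e_a-\sum_\alpha\psi_\alpha(a)\rho_{b,\alpha}\Big\|^2\le T^{-2}+\int_{|\omega|>\Omega}S\le\frac{1+J_T}T .$$
Projecting the $\rho_{b,\alpha}$ onto the RKHS increases neither their norms nor this error. This proves locality with $D=C_d(1+J_T)$.

**Step 2 (comparison with the information gain).** Draw $a_1,\dots,a_T$ independently and uniformly from the cube. Write $k_a=k(a,\cdot)$ and
$$\sigma_t^2=\Big\langle k_{a_t},\Big(I+\sum_{i<t}k_{a_i}\otimes k_{a_i}\Big)^{-1}k_{a_t}\Big\rangle\le1 .$$
The determinant identity gives $\gamma_T\ge\frac12\sum_t\log(1+\sigma_t^2)\ge\frac14\sum_t\sigma_t^2$.

Let $(\lambda_j,\varphi_j)$ be a complete orthonormal eigensystem of the integral operator of $k$ on $L^2[0,1]^d$. Its nonzero eigenvalues are those of $\mathbb E\,k_a\otimes k_a$. The map $V\mapsto\langle x,V^{-1}x\rangle$ is convex, so $\mathbb E\sigma_t^2\ge\sum_j\lambda_j/(1+T\lambda_j)$. Therefore
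$$\gamma_T\ge\frac18\sum_j\min(1,T\lambda_j).$$

We finish with the classical Berezin–Lieb argument. Extend $\varphi_j$ by zero. Its Fourier transform satisfies $\lambda_j=\int S|\hat\varphi_j|^2$ and $\int|\hat\varphi_j|^2=1$. By Parseval's identity on the cube, $\sum_j|\hat\varphi_j(\omega)|^2=1$ for every $\omega$. Jensen's inequality now yields
$$\sum_j\min(1,T\lambda_j)\ge\sum_j\int\min(1,TS)|\hat\varphi_j|^2=J_T .$$
Since also $\gamma_T\ge\frac12\log2$, we get $1+J_T\le C\gamma_T$. ∎

### B.2 Proof of the Corollaries

For the squared exponential kernel, $S$ is Gaussian and $J_T=O(\log^{d/2}T)$. For the Matérn kernel, $S(\omega)=O((1+|\omega|)^{-2\nu-d})$ and $J_T=O(T^{d/(2\nu+d)})$. Theorems 1 and 2, with the two examples after Theorem 2, give Corollary 1.

At lag $t$, the temporal kernel of Corollary 2 equals $\mathbb E\cos^N(2\pi t/\tau)$, where $N$ is Poisson with mean $l^{-2}$. Its spectral mass outside the frequencies $2\pi j/\tau$, $|j|\le n$, is therefore at most $\Pr(N>n)\le2^{-n}\exp(l^{-2})$. This is at most $1/T$ for $n=\lceil\log_2T+2l^{-2}\rceil$. So Model 2 holds with $s=2n+1$. ∎

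## C Proof of Theorem 3

Set
$$\ell=\log T,\quad m=\Big\lfloor\frac{s-1}2\Big\rfloor,\quad\Delta=\frac{mK}{10^4R\ell},\quad\alpha=\frac{4\Delta}{\sqrt m},\quad\lambda=6\alpha\sqrt\ell,\quad n=\lfloor\lambda^{-2}\rfloor .$$
Then $m\ge s/4$ and $17R/(K\Delta)\le\lambda^{-2}\le18R/(K\Delta)$. The two bounds on $R$ give
$$m\alpha\le m\lambda\le\ell^{-1/2},\qquad n\le CT/\ell .\tag{12}$$
Every $o(1)$ below tends to zero as $T\to\infty$, uniformly in $s$, $K$, $R$ and the policy.

**Step 1 (the instances).** Under the static law $P_0$, arm 1 has mean $\Delta$ and all other arms have mean zero. Some arm $j\ne1$ is pulled $N_j$ times with $\mathbb E_0N_j\le2R/(K\Delta)$. Hence $P_0(N_j>n)\le\lambda^2\mathbb E_0N_j\le1/8$.

In the alternative, change only the mean of arm $j$, to
$$g(t)=\alpha\sum_{l=1}^m\cos(\omega_lt+\vartheta_l),$$
where the pairs $(\omega_l,\vartheta_l)$ are independent and uniform on $[0,2\pi)^2$. Every such instance has order $2m+1\le s$. By (12), it satisfies the norm constraint for large $T$.

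The variable $g(t)$ is symmetric, with $\mathbb Eg(t)^2=8\Delta^2$ and $\mathbb Eg(t)^4\le3(8\Delta^2)^2$. The Paley–Zygmund inequality gives $\Pr\{g(t)\ge2\Delta\}\ge1/24$. For $t\ne t'$, the phases $\omega t+\vartheta$ and $\omega t'+\vartheta$ are independent modulo $2\pi$, so the variables $g(t)$ are pairwise independent. By Chebyshev's inequality, with probability $1-o(1)$,
$$\#\{t\le T:g(t)\ge2\Delta\}\ge T/48.\tag{13}$$

**Step 2 (adaptive sampling singles out no frequency).** Work under $P_0$. Let $(t_i,y_i)$, for $i\le N=\min(N_j,n)$, be the times and rewards of the first pulls of arm $j$. Define the Riesz products
$$Q_i(\omega,\vartheta)=\prod_{i'\le i}\{1+\alpha y_{i'}\cos(\omega t_{i'}+\vartheta)\}.$$
Let $\hat Q_i(\mathbf k)$, $\mathbf k\in\mathbb Z^2$, be their Fourier coefficients, which are real. With $\mathbf e_i=(t_i,1)$,
$$\hat Q_i(\mathbf k)-\hat Q_{i-1}(\mathbf k)=\frac{\alpha y_i}2\{\hat Q_{i-1}(\mathbf k-\mathbf e_i)+\hat Q_{i-1}(\mathbf k+\mathbf e_i)\}.$$

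Stop as soon as $|\hat Q_i(\mathbf k)-\mathbf 1\{\mathbf k=0\}|>\lambda$ for some $\mathbf k$. For fixed $\mathbf k$, the stopped coefficient is a martingale with conditionally Gaussian increments. The vectors $\pm\mathbf e_i$ are all distinct, so the zero coefficient appears on the right side at most once. The conditional variances therefore sum to at most
$$\tfrac12\alpha^2(4+2n\lambda^2)\le3\alpha^2 .$$
By the exponential maximal inequality, this martingale deviates from its initial value by more than $\lambda$ with probability at most $2\exp\{-\lambda^2/(6\alpha^2)\}=2T^{-6}$. Only the at most $9T^3$ indices with $|k_1|\le T^2$ and $|k_2|\le T$ can have nonzero coefficients.

We add a Gaussian tail bound for the $y_i$ and Chebyshev's inequality for the martingale $\sum(y_i^2-1)$. Altogether, with probability $1-o(1)$,
$$\sup_{\mathbf k}|\hat Q_N(\mathbf k)-\mathbf 1\{\mathbf k=0\}|\le\lambda,\qquad\max_{i\le N}|y_i|\le2\sqrt\ell,\qquad\Big|\sum_{i\le N}(y_i^2-1)\Big|\le\sqrt{n\ell}.\tag{14}$$

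**Step 3 (the likelihood ratio).** Fix a history that satisfies (14) and $N_j\le n$. Write $x_{il}=\alpha\cos(\omega_lt_i+\vartheta_l)$, so that $|y_ix_{il}|\le\lambda/3$. The likelihood ratio of the instance $g$ against $P_0$ is
$$L(g)=\exp\sum_{i\le N}\{y_ig(t_i)-g(t_i)^2/2\}.$$
For $|w|\le1/2$ we have $w\ge\log(1+w)+w^2/2-|w|^3$. Since $nm\lambda^3\le m\lambda=o(1)$,
$$L(g)\ge e^{H-o(1)}\prod_{l=1}^mQ_N(\omega_l,\vartheta_l),\qquad H=\frac12\sum_{i\le N}\Big\{y_i^2\sum_lx_{il}^2-g(t_i)^2\Big\}.$$

The function $Q_N$ is positive. Let $\tilde{\mathbb E}$ denote expectation when the pairs $(\omega_l,\vartheta_l)$ are independent with density $Q_N/\hat Q_N(0)$ relative to the uniform law. By Jensen's inequality, the prior average $\bar L$ of $L(g)$ satisfies
$$\bar L\ge\hat Q_N(0)^m\exp\{\tilde{\mathbb E}H-o(1)\}.$$

By (14), $\hat Q_N(0)^m\ge1-m\lambda$ and $|\tilde{\mathbb E}x_{il}|\le2\alpha\lambda$. Also $\tilde{\mathbb E}x_{il}^2=\frac12\alpha^2(1+\beta_i)$ with $|\beta_i|\le2\lambda$. Hence
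$$2\tilde{\mathbb E}H\ge\frac{m\alpha^2}2\sum_{i\le N}(y_i^2-1)(1+\beta_i)-4nm^2\alpha^2\lambda^2\ge-\frac{m\alpha^2}2\big(\sqrt{n\ell}+8n\ell\lambda\big)-4(m\alpha)^2 .$$
Since $n\alpha^2\ell\le1/36$, the right side is at least $-m\alpha-m\lambda-4(m\alpha)^2$, which is $-o(1)$ by (12). Thus $\bar L\ge1-o(1)$.

**Step 4 (regret).** The histories of Step 3 have $P_0$-probability at least $7/8-o(1)$. So under the random alternative, $N_j\le n$ and (13) hold together with probability at least $7/8-o(1)$.

On that event the learner loses at least $\Delta$ in each of at least $T/48-n$ rounds. By (12), its average regret over the alternatives is at least $c\Delta T$. Some instance of order $s$ therefore has $\mathbb ER_T\ge c'sKT/(R\log T)$. ∎
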